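\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\begin{document}
\title{Optimal Security Investment Under a Repeated Static Audit: a Proof by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A liability waiver tied to a security audit is useful only if vendors respond by investing. Huang, Bicz\'ok and Liu determined the response of a vendor that discounts the future, pays a non-negative cost for its cumulative investment, and may retake one noisy test independently until it passes and earns a fixed reward. Their proof uses a Markov decision process, its Bellman equation, and three lemmas.

This paper derives their theorem from one identity: the utility of any strategy is a weighted average of the utilities of one-time investments, less a non-negative loss from quitting. The identity comes from a summation by parts and needs no dynamic programming, continuity, or monotonicity. It shows that a strategy is optimal exactly when every investment level it reaches is an optimal one-time investment and it never quits at a level where passing is possible. The last qualification, which the original statement omits, is necessary.
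\end{abstract}

\section{Introduction}\label{sec:intro}

When software is insecure, its users bear most of the loss, and its vendor has correspondingly little reason to pay for prevention. One proposed remedy is to make the vendor liable but to waive the liability once the product passes an audit. Audits are noisy and can be retaken, so a vendor that fails has a choice: it can improve the product, resubmit it unchanged, or leave the market. Any assessment of the remedy depends on knowing which it will do.

Huang, Bicz\'ok and Liu \cite{hbl} answered this question for a static audit, in which the same test is repeated independently. Let $G(x)$ be the utility of investing $x$ once and resubmitting until the product passes. Their main result \cite[Theorem~1]{hbl} assumes that an optimal additional investment exists at every level, and has three conclusions: (1) the vendor does not quit; (2) its optimal cumulative investments are the non-decreasing sequences of maximizers of $G$; and (3) its optimal utility is $\max G$. Their analysis of participation and of audit design builds on this theorem.

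The only earlier proof known to us is the one in \cite{hbl}. It recasts the problem as a Markov decision process, restricts attention to stationary policies, and takes the Bellman equation from \cite{hl}. Three lemmas then remove the option to quit, show that a shifted value function is monotone, and identify that function through a pair of opposite inequalities. We replace these steps with a direct computation of the utility of an arbitrary strategy.

The ingredients of the computation are classical. Summing by parts to turn the purchase price of capital into a rent is the user-cost idea of investment theory \cite{jorgenson,arrow,riedel}. A similar regrouping gives the myopic optima of Veinott \cite{veinott} and Sobel \cite{sobel} (see also the correction \cite{kochel}). Reading a discount factor as a survival probability is also standard \cite[Section~5.3]{puterman}. In the audit problem, the weights produced by regrouping depend on the vendor's own investments. The point of our proof is that they always sum to one, so this dependence does no harm. Recent studies of effort under repeated testing \cite{hal,lsz} concern different models, with several levels or with aggregated scores, and are not used here.

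For a static audit with a positive reward, non-negative costs, and a discount factor in $(0,1)$, we show the following.
\begin{itemize}
\item The utility of every strategy is an average of values of $G$, minus an explicit loss from quitting (Lemma~\ref{lem:average}).
\item The optimal utility and all optimal strategies can be read off from this formula (Theorem~\ref{thm:main}). Conclusion (1) needs one qualification: quitting can tie with continuing at a level where passing is impossible (Example~\ref{ex:tie}).
\item The existence hypothesis of \cite{hbl} is needed only to ensure that $G$ has a maximizer. The same formula shows that it does ensure this (Proposition~\ref{prop:exist}).
\end{itemize}

Section~\ref{sec:model} describes the model, Section~\ref{sec:optimal} contains the proofs, and Section~\ref{sec:conclusion} concludes.

\section{Model and Preliminaries}\label{sec:model}

\subsection{Problem Description}

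We use the model of \cite{hbl}, writing $C$ for the cost function called $C_X$ there.

\subsubsection*{The Vendor}
Play proceeds in rounds $t=0,1,\dots$. In round $t$ the vendor brings its cumulative investment to $x_t\in\mathbb{R}_+$, pays
\[
c_t=C(x_t)-C(x_{t-1})\qquad\bigl(\text{with } c_0=C(x_0)\bigr),
\]
and takes a test. A pass earns $r_{t+1}=R$ and ends the process. A failure earns $r_{t+1}=0$, after which the vendor either quits or plays the next round.

The only test history at which the vendor acts in round $t$ consists of $t$ failures. A \emph{strategy} is therefore a non-decreasing sequence $(x_t)_{t\ge0}$ together with a rule, possibly randomized, for when to quit.\footnote{For Borel $p$ and $C$, randomized investments are covered by conditioning on the vendor's private randomness. The utility of a mixture is the mean of the utilities of its components, so a mixture is optimal exactly when almost every component is.} Let $N\in\{1,2,\dots,\infty\}$ be the number of rounds played. The utility of the strategy is
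\[
U=\mathbb{E}\Bigl[\,\sum_{t<N}\alpha^t(r_{t+1}-c_t)\Bigr],
\]
where $\alpha$ is the discount factor. The proof of Lemma~\ref{lem:average} shows that $U$ is well defined, with $-\infty$ allowed. Let $U^*$ be the supremum of $U$ over all strategies. A strategy is \emph{optimal} if it attains $U^*$.

\subsubsection*{The Auditor}
The auditor is described by a test function $p:\mathbb{R}_+\to[0,1]$. The following assumption is in force throughout.

\begin{assumption}\label{as:static}
The audit is static: given the past, a test taken at level $x$ is passed with probability $p(x)$. Moreover, $0<\alpha<1$, $R>0$, and $C\ge0$.
\end{assumption}

In \cite{hbl}, $p$ is also increasing and continuous, and $C$ is continuous. We will not need these properties.

\subsection{Preliminaries}

Define
\begin{gather*}
\lambda(x)=1-\alpha+\alpha p(x),\qquad H(x)=\frac{p(x)R}{\lambda(x)},\\
G(x)=H(x)-C(x).
\end{gather*}
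Since $\max\{1-\alpha,p(x)\}\le\lambda(x)\le1$, we have $0\le H\le R$. Hence $M:=\sup_{x\ge0}G(x)$ is finite. Let $\mathcal{G}_0=\{x\ge0:G(x)=M\}$.

Given a strategy, let $Q_t$ be the probability that round $t$ is played, is failed, and is followed by quitting. Put
\[
m_t=\alpha^t\,\mathbb{P}(N>t),\qquad w_t=m_t-m_{t+1}.
\]
Because $m_0=1$ and $0\le m_{t+1}\le\alpha m_t$, the weights $w_t$ are non-negative and sum to one. Moreover, $w_t>0$ exactly when round $t$ is played with positive probability.

\section{The Optimal Strategy Under a Static Audit}\label{sec:optimal}

\subsection{Utility as an Average}

\begin{lemma}\label{lem:average}
Every strategy satisfies
\begin{equation}\label{eq:average}
U=\sum_{t\ge0}w_t\,G(x_t)-\sum_{t\ge0}\alpha^{t+1}Q_t\,H(x_t).
\end{equation}
\end{lemma}

\begin{proof}
We compute the cost first. With $d_t=\alpha^t\mathbf{1}\{t<N\}$, summation by parts gives
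\[
\sum_{t=0}^{n}d_tc_t=\sum_{t=0}^{n}(d_t-d_{t+1})C(x_t)+d_{n+1}C(x_n).
\]
All terms on the right are non-negative, and the boundary term is at most $\alpha/(1-\alpha)$ times the last summand. It can therefore be dropped as $n\to\infty$: either it tends to zero, or the sum already tends to $+\infty$. Since $\mathbb{E}d_t=m_t$, monotone convergence shows that the expected discounted cost is $\sum_t w_tC(x_t)$.

For the revenue, note that
\[
\mathbb{P}(N>t+1)=(1-p(x_t))\,\mathbb{P}(N>t)-Q_t,
\]
which says that $w_t=\lambda(x_t)m_t+\alpha^{t+1}Q_t$. The expected discounted revenue of round $t$ is thus
\[
m_t\,p(x_t)R=(w_t-\alpha^{t+1}Q_t)\,H(x_t).
\]
These terms have a finite sum because $H$ is bounded. Subtracting the cost gives \eqref{eq:average}.
\end{proof}

The formula has a simple interpretation. Replace discounting by an interruption that occurs with probability $1-\alpha$ after each failed round. Then $w_t$ is the probability that round $t$ is the last. Given that it is, the vendor has paid $C(x_t)$ in total, however the payments were scheduled. If it never quits, it has also passed with conditional probability $p(x_t)/\lambda(x_t)$, so its conditional expected payoff is $G(x_t)$.

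\subsection{Optimal Quitting and Investment}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:static}, $U^*=\sup_{x\ge0}G(x)$, and a strategy is optimal if and only if
\begin{enumerate}
\item[(1)] it never quits at a level where passing is possible, that is, $Q_t=0$ whenever $p(x_t)>0$; and
\item[(2)] $x_t\in\mathcal{G}_0$ for every round $t$ that is played with positive probability.
\end{enumerate}
In particular, if $\mathcal{G}_0\ne\emptyset$, then following any non-decreasing sequence in $\mathcal{G}_0$ and never quitting is optimal, and
\begin{enumerate}
\item[(3)] $U^*=\max_{x\ge0}G(x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since the weights sum to one, \eqref{eq:average} reads
\[
M-U=\sum_{t\ge0}w_t\bigl(M-G(x_t)\bigr)+\sum_{t\ge0}\alpha^{t+1}Q_tH(x_t).
\]
Every term on the right is non-negative, so $U\le M$. Holding $x_t\equiv x$ and never quitting gives $U=G(x)$, so $U^*=M$. A strategy is therefore optimal exactly when every term vanishes. For the second sum this is (1), and for the first it is (2).
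\end{proof}

Suppose $0<p<1$ everywhere, as for the Gaussian threshold test of \cite{hbl}. Then (1) forbids quitting altogether, and every round is played with positive probability. The optimal strategies are then precisely the non-decreasing sequences in $\mathcal{G}_0$ with no quitting. The constant sequences are the ``one-and-done'' strategies of \cite{hbl}, and the others are the ``incremental'' ones.

For general $p$, the argument in \cite{hbl} shows that continuing is at least as good as quitting. Read as a claim that \emph{no} optimal strategy quits, conclusion (1) of that paper is false, so the qualification in Theorem~\ref{thm:main} cannot be removed.

\begin{example}[A tie with quitting]\label{ex:tie}
Let $\alpha=1/2$, $R=1$, $p(x)=x/(1+x)$, and $C(x)=1+2x$. Then
\[
G(x)=\frac{2x}{1+2x}-1-2x
\]
is strictly decreasing, so $U^*=G(0)=-1$. A vendor that invests nothing, fails once, and quits also receives $-1$. All assumptions of \cite{hbl} hold here, the existence hypothesis by Proposition~\ref{prop:exist} below.
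\end{example}

\subsection{Existence of Optimal Investments}

It remains to check that the hypothesis of \cite{hbl} implies $\mathcal{G}_0\neq\emptyset$. A value function appears here only because that hypothesis is phrased in terms of one.

Let $V^*(y)$ be the supremum of the utilities available to a vendor that has already paid for level $y$. This vendor may quit at once and receive $0$, or follow a strategy with $x_0\ge y$ and first payment $C(x_0)-C(y)$. In \cite{hbl}, $a\ge0$ is an \emph{optimal additional investment at $x$} if $x+a$ maximizes
\[
F(y)=-C(y)+p(y)R+\alpha(1-p(y))V^*(y)
\]
over $y\ge x$. The hypothesis is that such an $a$ exists for every $x$.

\begin{proposition}\label{prop:exist}
Under Assumption~\ref{as:static}, $F$ and $G$ have the same maximizers on $[x,\infty)$ for every $x\ge0$.
\end{proposition}

\begin{proof}
Let $M_y=\sup_{z\ge y}G(z)$. By \eqref{eq:average}, the supremum of $U$ over strategies with $x_0\ge y$ is $M_y$. Continuing from $y$ is thus worth $C(y)+M_y\ge H(y)\ge0$, and so $V^*(y)=C(y)+M_y$. Substituting gives
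\[
F(y)=\lambda(y)G(y)+(1-\lambda(y))M_y .
\]
For $y\ge x$ we have $G(y)\le M_y\le M_x$, and hence $G(y)\le F(y)\le M_x$. Both functions therefore have supremum $M_x$ on $[x,\infty)$. As $\lambda(y)>0$, we have $F(y)=M_x$ if and only if $G(y)=M_x$.
\end{proof}

The hypothesis at $x=0$ alone thus gives $\mathcal{G}_0\ne\emptyset$, and Theorem~\ref{thm:main} applies in full. At a level $x\in\mathcal{G}_0$, the common set of maximizers is $\mathcal{G}_0\cap[x,\infty)$. Consequently, the sequences generated from level $0$ by optimal additional investments are exactly the non-decreasing sequences in $\mathcal{G}_0$, even in rounds that have probability zero. This completes the proof of \cite[Theorem~1]{hbl}, with ties in conclusion (1) understood as above.

\section{Conclusion}\label{sec:conclusion}

Under a static audit, a vendor that spreads its investment over time obtains an average of the utilities it could have had by investing once, and quitting can only subtract from that average. The characterization of Huang, Bicz\'ok and Liu is the case of equality in this comparison. The argument relies on the test being the same in every round, since this is what puts a single function $G$ into \eqref{eq:average}. We make no claim here about the time-varying audits also studied in \cite{hbl}.

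\end{document}
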